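\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,microtype,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RS}{\operatorname{RS}_0}
\newcommand{\Rpub}{R_0^{\mathrm{pub}}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_2}
\newcommand{\LL}{\mathcal L}
\newcommand{\spn}{\operatorname{span}}

\title{An unbounded gap between zero-error communication\\
and external information for total Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $B(f)$ and $Z(f)$ be the prior-free zero-error external information
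complexities of $f$ with and without private coins. We prove that $Z(f)/B(f)$
is unbounded on total Boolean functions. For infinitely many $k$ there is such
a function, with inputs of $O(k^2)$ bits, for which
\[
 B(f)=O(k\log\log k),\qquad
 Z(f)=\Omega\!\left(k\,\frac{(\log k)^{1/3}}{(\log\log k)^2}\right).
\]
The lower bound also holds for expected zero-error communication with public
coins. Zero-error protocols for total functions therefore cannot be compressed
to within a constant factor of their external information. The gap obtained is
polylogarithmic; whether it can be polynomial remains open.
\end{abstract}

\section{Basic notions and notation}
\label{sec:model}

We use the model of \cite{Wun26}. A function
$f:\mathcal X\times\mathcal Y\to\{0,1\}$ is defined on the whole product of two
finite sets. A protocol is \emph{correct} if, on every input, it halts almost
surely at a leaf labeled with the value of $f$. Logarithms are binary, and
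$[n]=\{1,\dots,n\}$.

\subsection{Information and communication}

For a prior $\mu$, the external information cost of a protocol $\Pi$ is the
mutual information $I_\mu(XY;\Pi)$ between input and transcript. Put
\[
 B(f)=\max_\mu\ \inf_{\Pi\text{ private-coin}} I_\mu(XY;\Pi),
 \qquad
 Z(f)=\max_\mu\ \min_{\Pi\text{ deterministic}} H_\mu(\Pi),
\]
where $\Pi$ ranges over correct protocols. Let $\Rpub(f)$ be the least
worst-input expected length of a correct protocol with public and private coins.
The rectangle-size bound is $\RS(f)=\max_\mu\min_Q\log(1/\mu(Q))$, with $Q$
ranging over monochromatic rectangles. Then
\begin{equation}\label{eq:chain}
 \RS(f)\le B(f)\le Z(f)\le\Rpub(f).
\end{equation}
The first two inequalities are proved in \cite[Section~3]{Wun26}. For the last,
almost every fixing of the coins gives a correct deterministic protocol, and the
entropy of a prefix-free transcript is at most its expected length.

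\begin{lemma}[Standard estimates]\label{lem:standard}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that each bit of a protocol is either a fresh fair coin or is
declared \emph{charged}; the distinction may depend on the input and the past.
If on every input the expected number of charged bits is at most $c$, then
$I_\mu(XY;\Pi)\le c$ for every $\mu$.
\item Let $Y_1,\dots,Y_n$ be independent, and let $\tau$ be any random variable.
If a random set $S\subseteq[n]$ contains each index with probability at most
$\theta$, then $\E_S\, I(Y_S;\tau)\le\theta H(\tau)$.
\item Suppose that for every value $\sigma$ of $\tau$ a set $A_\sigma$ is given
with $\Pr[Y\in A_\sigma]\le2^{-b}$. Then $\Pr[Y\in A_\tau]\le(I(Y;\tau)+1)/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weights $q(\sigma)=2^{-|\sigma|}$ of the leaves sum to at most one. Hence
$I_\mu(XY;\Pi)\le\E\log\bigl(\Pr[\Pi\mid XY]/q(\Pi)\bigr)$, and the logarithm is at
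most the number of charged bits.
(b) Independence gives $I(Y_S;\tau)\le\sum_{i\in S}I(Y_i;\tau\mid Y_{<i})$.
Average over $S$ and use the chain rule.
(c) Apply data processing to the joint law and the product of the marginals,
using the indicator of $Y\in A_\tau$.
\end{proof}

\subsection{Flats and Fourier coefficients}

All vector spaces are finite and over $\F$. A \emph{flat} is a coset of a
subspace. A linear functional on a coordinate space is identified with its vector
of values on the unit vectors. The Fourier coefficient of a real function
$\varphi$ on a flat $a+E$, at a functional $\zeta$ on $E$, is
$\E_{p\in E}\,\varphi(a+p)(-1)^{\zeta(p)}$. Its absolute value does not depend on
the base point $a$. All $L^2$ norms refer to uniform probability measures.

\section{Results and related work}
\label{sec:results}

For a single sender, Huffman coding turns information into expected zero-error
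communication. The interactive counterpart would be the bound
$\Rpub(f)=O(B(f))$. Wunderlich \cite{Wun26} showed that, up to symmetry, exactly
one $3\times3$ Boolean matrix has $B(f)<Z(f)$; its ratio $Z(f)/B(f)$ is below
$1.07$. We show that this ratio is unbounded.

\begin{theorem}[Separation]\label{thm:main}
For infinitely many $k$ there is a total Boolean function $f$, with inputs of
$O(k^2)$ bits, such that
\[
 2k\le\RS(f)\le B(f)=O(k\log\log k)
\]
and
\[
 \Rpub(f)\ge Z(f)=\Omega\!\left(k\,\frac{(\log k)^{1/3}}{(\log\log k)^2}\right).
\]
\end{theorem}

\begin{corollary}[No linear zero-error compression]\label{cor:main}
There are total Boolean functions with $B(f)\to\infty$ and
\[
 \Rpub(f)\ge Z(f)\ge B(f)\,(\log B(f))^{1/3-o(1)}.
\]
\end{corollary}

A protocol that uses only public coins is a mixture of deterministic protocols.
Its external information under a worst prior is thus at least $Z(f)$. The saving
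in Theorem~\ref{thm:main} is therefore due to the privacy of the coins.

\subsection{Related literature}

Prior-free information complexity was introduced by Braverman \cite{Bra15}.
Dietzfelbinger and Wunderlich \cite{DW07} characterized average-case
deterministic communication, up to a constant factor, by the entropy of protocol
partitions. By Corollary~\ref{cor:main}, that characterization does not extend to
private-coin information. A single message can be compressed to its information
content plus a logarithmic term \cite{HJMR10}, and for one message private coins
save only a term of that order \cite{BG14}. If a small error is allowed, a
protocol of length $C$ and external information $I$ can be simulated with
$I\cdot\operatorname{polylog}C$ bits \cite{BBCR13}, or with
$\operatorname{poly}(I)\cdot\log\log C$ bits \cite{BK18}.

The closest earlier result is due to Ganor, Kol, and Raz \cite{GKR16}. They prove
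an exponential gap between communication and prior-free external information for
a \emph{search problem} proposed by Braverman \cite{Bra13}. We take from that
problem the idea of hiding a few constrained moves among many random ones. For
total Boolean functions on $n$-bit inputs, no zero-error gap of that size is
possible: the simulation of \cite{AUY83} gives
\begin{equation}\label{eq:auy}
 \Rpub(f)=O\bigl((\RS(f)+\log n)^2\bigr).
\end{equation}
Recent methods that turn promise problems into total functions, such as
\cite{Gav26}, verify the promise with bounded error, so they do not directly
bound $B(f)$. The zero-error separations in \cite{KMSY16,BM21} concern a different
comparison: they show that amortized communication under a fixed prior can be
smaller than external information. We know of no earlier superconstant lower
bound on $\Rpub(f)/B(f)$ for total functions.

The proof adapts three familiar tools: energy increments as in arithmetic
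regularity \cite{Gre05}, density-restoring partitions \cite{GPW17}, and the
halving algorithm \cite{Lit88}. Lemma~\ref{lem:flat} is an elementary statement in
the spirit of the expansion theorems for Grassmann graphs \cite{KMS18}.

\subsection{Contribution and limitations}

The main difficulty is totality. By \eqref{eq:chain}, both output values need
short certificates. A gadget that hides one move among $N$ positions has, in our
setting, $0$-certificates of at least $N$ bits. To make this cost negligible one
needs about $N$ gadgets. But that many independent gadgets could be served
together, one position per round, and then hiding the position would save
nothing. Our function forces a short protocol to serve many gadgets in an
essentially prescribed order, although each $0$-certificate involves only a small
number of gadgets in full.

The result concerns zero error; we claim no lower bound for bounded-error
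protocols. The function is explicit except for a family of permutations chosen by
the probabilistic method. No step is computer-assisted.

\paragraph{Organization.}
Section~\ref{sec:function} defines the function. Section~\ref{sec:upper} gives the
private-coin protocol, and Section~\ref{sec:lower} proves the lower bound. The
appendices contain the choice of the permutations and the Fourier-analytic part
of the argument.

\section{The disjoint-flats function}
\label{sec:function}

Let $g$ be a large integer; all asymptotic notation refers to $g\to\infty$. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
 \omega=\lceil\log g\rceil,\qquad d=\omega g,\qquad \ell=\omega^2g,\qquad
 \delta=2^{-\ell},\\
 s=4\omega^5g^2,\qquad N=2^{ds},\qquad M=sN,\qquad k=sM.
\end{gathered}
\end{equation}
Thus $g=o(d)$, $d=o(\ell)$, and $\ell^2=o(s)$.

\subsection{Units and tests}

There are $M$ \emph{lower}, $M$ \emph{middle}, and $M$ \emph{upper units}, each kind
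numbered by $[M]$. Fix permutations $\pi_1,\dots,\pi_s$ of $[M]$. For
$(i,j)\in[M]\times[s]$, the \emph{test} $\lambda=(i,j)$ consists of lower unit $i$,
middle unit $i$, and upper unit $\pi_j(i)$. There are $k$ tests, and every unit
lies in exactly $s$ of them. We choose the permutations according to the
following lemma, which is proved in Appendix~\ref{app:graph}.

\begin{lemma}[Common subspace]\label{lem:graph}
For large $g$ there are permutations with the following property. Assign to every
middle and upper unit $v$ a subspace $P_v$, of dimension at most $d$, of one common
vector space. Then there is a subspace $W$ with $\dim W\le20d^2$ such that, for at
least $7/8$ of the tests, the middle unit $v$ and the upper unit $w$ of the test
satisfy $P_v\cap P_w\subseteq W$.
\end{lemma}

\subsection{Coordinates and inputs}

A \emph{slot} is a group of $2s$ coordinates. Alice owns the first $s$ and Bob owns
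the others. Every unit $v$ has a \emph{block} of $N$ slots, with unit vectors
$e_{v,t,j}$ for $t\in[N]$ and $j\in[2s]$. A lower unit also has an \emph{output
slot}, with unit vectors $e_{v,*,j}$. One further coordinate, owned by Alice, has
unit vector $e_0$. The coordinates are ordered as follows:
\[
 e_0,\quad \text{lower block }1,\ \text{output }1,\ \dots,\
 \text{lower block }M,\ \text{output }M,\quad
 \text{middle blocks},\quad\text{upper blocks}.
\]
Within a block, the slots are in their natural order.

For $1\le t\le N+1$, the \emph{view} $E_v(t)$ is the space spanned by
\begin{itemize}[nosep]
\item $e_0$ and all output slots that precede the block of $v$;
\item slots $1,\dots,t-1$ of the block of $v$;
\item if $v$ is an upper unit, the blocks of all lower and middle units that share
a test with $v$.
\end{itemize}
For a test $\lambda$ with upper unit $w$, put $E_\lambda=E_w(N+1)$. Since
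$s^2N=k$, we have
\begin{equation}\label{eq:dimension}
 2k+2sN\le\dim E_\lambda\le1+2k+(2s+1)2sN=O(k).
\end{equation}

Alice's input consists of a \emph{time} $t_v\in[N]$ and vectors
$u_{v,1},\dots,u_{v,s}\in E_v(t_v)$ for every unit $v$, together with a vector
$\alpha_\lambda\in E_\lambda$ for every test $\lambda$. Her \emph{generators} for $v$
are, for $j\in[s]$,
\begin{equation}\label{eq:generators}
 e_{v,t_v,j}+u_{v,j}
 \qquad\text{and, if $v$ is a lower unit, also}\qquad
 e_{v,*,j}+e_{v,t_v,j}.
\end{equation}
Bob's input has the same form, with times $t'_v$, vectors $u_{v,j}\in E_v(t'_v)$
for $s<j\le2s$, and vectors $\beta_\lambda\in E_\lambda$. His generators are given
by \eqref{eq:generators} with his own times and indices. Let
$U_\lambda,V_\lambda\subseteq E_\lambda$ be spanned by Alice's and Bob's
generators, respectively, for the three units of $\lambda$.

\begin{definition}
The test $\lambda$ \emph{passes} if the flats $\alpha_\lambda+U_\lambda$ and
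$\beta_\lambda+V_\lambda$ are disjoint. The function $f$ equals $1$ if all tests
pass, and $0$ otherwise.
\end{definition}

No relation between the two inputs is assumed, so $f$ is total. Each input has
$O(k^2)$ bits.

The \emph{pivot} of a generator is its last nonzero coordinate. It is owned by
the party who holds the generator. On every input, distinct generators have
distinct pivots. Hence all generators are linearly independent, and $e_0$ is not
in their span.

\begin{proposition}\label{prop:rectangle}
$\RS(f)\ge2k$.
\end{proposition}

\begin{proof}
Fix all generators and one test $\lambda$. Make every other test $\lambda'$ pass
by setting $\alpha_{\lambda'}=0$ and $\beta_{\lambda'}=e_0$. Let
$\alpha_\lambda=\beta_\lambda$ range over representatives of
$E_\lambda/(U_\lambda+V_\lambda)$. No two of these $0$-inputs lie in a common
monochromatic rectangle. Their number is $2^{\dim E_\lambda-8s}\ge2^{2k}$.
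\end{proof}

\section{The private-coin protocol}
\label{sec:upper}

\begin{proposition}\label{prop:upper}
$B(f)=O(k\log s)$.
\end{proposition}

\begin{proof}
Initially all tests are \emph{live}. The parties repeat the following round, and
output $1$ when no live test remains.

\emph{Step 1: decide one test.} Alice names a uniformly random live test
$\lambda$, and both parties announce their times for its three units. They go
through the $8s$ pivots of these units in decreasing order, starting from the
vectors $\alpha_\lambda$ and $\beta_\lambda$. At each pivot both announce that
coordinate of their current vector. If the bits differ, the owner of the pivot
adds the corresponding generator to his or her vector. The resulting vectors
$\alpha'$ and $\beta'$ agree at all these pivots. So
$\alpha'+\beta'\in U_\lambda+V_\lambda$ only if $\alpha'=\beta'$, and the test fails
exactly in that case.

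The parties compare $\lceil\log M\rceil$ random parities of $\alpha'$ and $\beta'$,
specified by fair coins that Alice sends. If all parities agree, Alice sends
$\alpha'$ and Bob says whether it equals $\beta'$. If $\alpha'=\beta'$, they output
$0$. Otherwise they discard $\lambda$.

\emph{Step 2: discard many tests.} Alice sends fair coins that place each unit of
a live test in a set $S$ with probability $1/2$. Then a functional $z$ is announced
coordinate by coordinate, each bit by its owner. If the coordinate is the pivot of
a generator for a unit in $S$, the owner sends the unique bit that makes $z$ vanish
on this generator. Otherwise the owner sends a fair coin. Thus $z$ is uniform among
the functionals that vanish on all generators for the units in $S$.

For every live test $\lambda$ whose three units lie in $S$, the parties announce
$z(\alpha_\lambda)$ and $z(\beta_\lambda)$. If these differ, then $z$ separates the
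two flats, and the test is discarded.

\emph{Correctness and progress.} Only passing tests are discarded, and every round
either stops or discards a test. So the protocol is correct.

A live passing test $\lambda$ is discarded in Step~2 with probability at least
$1/32$. To see this, note that $\alpha_\lambda+\beta_\lambda$ either lies outside
the span of all generators, or has a unique expansion in them that involves a unit
$v$ outside $\lambda$. With probability at least $1/16$, the set $S$ contains the
three units of $\lambda$ and, in the second case, omits $v$. Then
$z(\alpha_\lambda+\beta_\lambda)$ is a fair coin.

If at least half of the live tests fail, Step~1 stops with probability at least
$1/2$. Otherwise, a round that does not stop discards in expectation at least
$1/64$ of the live tests. It then discards at least $1/128$ of them with
probability at least $1/128$. Consequently, for each $j$, the expected number of
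rounds that start with between $2^{j-1}$ and $2^j$ live tests is $O(1)$.

\emph{Cost.} We count charged bits as in Lemma~\ref{lem:standard}(a). In a round
with at most $2^j$ live tests, Step~2 has $O(s\min\{M,2^j\}+2^j)$ charged bits.
Summing over $j\le\lceil\log k\rceil$ gives $O(k\log s)$. Step~1 has $O(s+\log M)$
charged bits, apart from the transmission of $\alpha'$, which costs $O(k)$ by
\eqref{eq:dimension}. That transmission occurs at most once for a failing test,
and with probability at most $1/M$ for a passing test. Over $O(\log k)$ expected
rounds, Step~1 therefore contributes $O(k)$.
\end{proof}

\section{The deterministic lower bound}
\label{sec:lower}

Define the prior $\mu$ as follows. Independently for each unit, choose a common
uniform time $t_v=t'_v$, and then independent uniform vectors $u_{v,j}\in E_v(t_v)$
for $j\in[2s]$. Independently for each test, choose $\alpha_\lambda$ uniformly and
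set $\beta_\lambda=\alpha_\lambda+e_0$. Since $e_0$ is not spanned by the
generators, $\mu$ is supported on $1$-inputs. Write $\alpha=(\alpha_\lambda)$, and
let $\kappa=((t_v),\alpha)$ be the data common to both parties. Given $\kappa$, the
two inputs are independent.

\begin{proposition}\label{prop:lower}
For large $g$, every correct deterministic protocol for $f$ has transcript entropy
greater than $gk$ under $\mu$.
\end{proposition}

For the rest of this section, suppose that a correct deterministic protocol has
transcript $\tau$ with
\begin{equation}\label{eq:assumption}
 H(\tau)\le C:=gk=gsM.
\end{equation}
We first show that the transcript nearly names a separating functional for most
tests. Next we show that these functionals take few values on the output slots.
Finally we use this to recover many of the times $t_v$ from too few bits.

A \emph{witness} for the test $\lambda$ is a functional $\zeta$ on $E_\lambda$ that
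vanishes on $U_\lambda+V_\lambda$ and has $\zeta(e_0)=1$. A \emph{state} of the unit
$v$ is a functional $\xi$ on $E_v(t_v)$. Its \emph{reply} is
\[
 \rho_v(\xi)=\bigl(\xi(u_{v,j})\bigr)_{j\in[2s]}\in\F^{2s}.
\]
Alice knows the first half of each reply and Bob knows the second. If $v$ is a unit
of $\lambda$, the \emph{state of $\zeta$ at $v$} is the restriction of $\zeta$ to
$E_v(t_v)$. For a witness this state $\xi$ is nonzero, and \eqref{eq:generators}
gives
\begin{equation}\label{eq:reply}
\begin{gathered}
 \text{slot $t_v$ of block $v$ in $\zeta$ equals $\rho_v(\xi)$;}\\
 \text{if $v$ is a lower unit, its output slot in $\zeta$ also equals $\rho_v(\xi)$.}
\end{gathered}
\end{equation}

\subsection{A leaf gives short lists of witnesses}

The next proposition says that a fixed set can separate the two random flats,
with non-negligible probability, only for a linear reason. It is proved in
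Appendix~\ref{app:flats}. The set $\Lambda$ in it does not depend on the times.

\begin{proposition}[Linear separation]\label{prop:list}
Fix a test $\lambda$ and a function $\chi:E_\lambda\to\{0,1\}$. There is a set
$\Lambda=\Lambda(\chi,\alpha_\lambda)$ of functionals on $E_\lambda$ such that the
following hold under $\mu$, for large $g$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Pr[\,|\Lambda|>\delta^{-3}\,]\le\delta$.
\item The following event has probability at most $2^{-ds/2}$:
$|\Lambda|\le\delta^{-3}$, the function $\chi$ is $1$ on $\alpha_\lambda+U_\lambda$
and $0$ on $\beta_\lambda+V_\lambda$, and no sum of at most $d$ elements of
$\Lambda$ is a witness for $\lambda$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:lists}
There are lists $\LL_\lambda(\tau,\alpha_\lambda)$, each of at most $2^{4\ell d}$
functionals, such that for a uniformly random test $\lambda$ the list contains a
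witness with probability $1-o(1)$.
\end{lemma}

\begin{proof}
For a leaf $\sigma$ labeled $1$, let $\chi_{\sigma,\lambda}$ be the indicator of the
union of the flats $\alpha_\lambda+U_\lambda$ over all of Alice's inputs in the leaf
rectangle. Every pair in that rectangle is a $1$-input. Hence, on the actual input,
$\chi_{\tau,\lambda}$ is $1$ on Alice's flat and $0$ on Bob's flat.

Let $\LL_\lambda$ consist of the sums of at most $d$ elements of
$\Lambda(\chi_{\tau,\lambda},\alpha_\lambda)$ if this set has size at most
$\delta^{-3}$, and let it be empty otherwise. Then
$|\LL_\lambda|\le(\delta^{-3}+1)^d\le2^{4\ell d}$.

The data of the different units and the vectors $\alpha_\lambda$ are independent.
Let $Y_\lambda$ consist of $\alpha_\lambda$ and the data of the three units of
$\lambda$. Lemma~\ref{lem:standard}(b) gives
\[
 \E_\lambda I(\alpha_\lambda;\tau)\le C/k=g,\qquad
 \E_\lambda I(Y_\lambda;\tau)\le C/M=gs.
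\]
Apply Lemma~\ref{lem:standard}(c) to the two events in
Proposition~\ref{prop:list}. The probability that $\LL_\lambda$ contains no witness
is at most $(g+1)/\ell+2(gs+1)/(ds)=o(1)$.
\end{proof}

\subsection{Few states are opened}

Fix $\kappa$. We insert additional messages into the protocol and maintain, for
every unit $v$, a subspace $L_v$ of \emph{open} states. Initially $L_v=0$.
Probabilities in the following definition are conditional on $\kappa$ and on all
messages so far. The two inputs remain independent under this conditioning.

Call a party \emph{dense} if the following holds for all distinct units
$v_1,\dots,v_h$ and all states $\xi_i\notin L_{v_i}$: the tuple of that party's halves
of the replies $\rho_{v_i}(\xi_i)$ takes each value with probability at most
$2^{-sh/2}$. Initially both parties are dense.

After a party $P$ sends a bit of the original protocol, we run a \emph{batch} for
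$P$, defined as follows.
\begin{enumerate}
\item While $P$ is not dense, choose, by a fixed rule, states $\xi_1,\dots,\xi_h$ and
a value of probability greater than $2^{-sh/2}$. Party $P$ says whether this is the
true value. If it is, each $\xi_i$ is added to $L_{v_i}$ as its next basis vector.
\item If no basis vector was added, resume the original protocol. Otherwise the
other party \emph{reveals} its halves of the replies to all basis vectors added in
this batch, and we run a batch for that party.
\end{enumerate}
This ends, because a negative answer shrinks the set of possible inputs and a
positive answer increases a dimension. By induction, the other party is dense at
the start of each batch for $P$. Its conditional distribution does not change during
Step~1. Therefore:
\begin{equation}\label{eq:dense}
\begin{gathered}
 \text{a revealing party is dense with respect to the spaces $L_v$ at the start of the batch;}\\
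 \text{at the end of the protocol both parties are dense.}
\end{gathered}
\end{equation}
Let $\tau^*$ be the extended transcript, and let $D=\sum_v\dim L_v$ at the end.

\begin{lemma}\label{lem:open}
$\E D\le3gM$.
\end{lemma}

\begin{proof}
Given $\kappa$, a value of $\tau^*$ fixes $2sD$ independent linear forms in the
uniform vectors $u_{v,j}$. Thus $H(\tau^*\mid\kappa)\ge2s\,\E D$.

We bound the same entropy from above by the chain rule. The original bits contribute
at most $H(\tau)\le C$. The reveals contribute at most $s\,\E D$. A question about $h$
states, with probability $q>2^{-sh/2}$ of a positive answer, has entropy at most
\[
 q\log(\mathrm e/q)\le qh\,(s/2+2),
\]
and $qh$ is the expected increase of $D$ at this question. So the questions
contribute at most $(s/2+2)\,\E D$. Together these bounds give
$(s/2-2)\,\E D\le gsM$.
\end{proof}

The \emph{output part} of a functional is its restriction to all $M$ output slots.

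\begin{lemma}[Selected witnesses]\label{lem:select}
With probability $1-o(1)$ there is a set $I$ of at least $3M/4$ lower units, and for
each $i\in I$ a test $\lambda_i$ containing $i$ and a witness
$\zeta_i\in\LL_{\lambda_i}$, such that
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\dim L_i\le d$, and the state of $\zeta_i$ at $i$ lies in $L_i$;
\item the output parts of the $\zeta_i$ take at most $2^{20d^2}$ different values.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a test \emph{good} if its three units $v$ have $\dim L_v\le d$ and its list
contains a witness whose three states are open.

The lists are determined by $(\kappa,\tau^*)$. By \eqref{eq:reply} and
\eqref{eq:dense}, a listed functional with a state that is not open is a witness
with conditional probability at most $2^{-s/2}$. By Lemma~\ref{lem:open}, a random
test has a unit with $\dim L_v>d$ with probability at most $3g/d$. With
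Lemma~\ref{lem:lists}, the expected fraction of tests that are not good is at most
\[
 o(1)+2^{4\ell d-s/2}+3g/d=o(1).
\]
So with probability $1-o(1)$, at least $7/8$ of the tests are good.

The view of a middle or upper unit $v$ contains all output slots. Let $P_v$ be the
space of output parts of $L_v$ if $\dim L_v\le d$, and let $P_v=0$ otherwise. Take
$W$ from Lemma~\ref{lem:graph}. For a good test with middle unit $v$ and upper unit
$w$, the output part of its witness lies in $P_v\cap P_w$. Thus at least $3/4$ of the
tests are good and have this output part in $W$. Every lower unit lies in exactly $s$
tests, so these tests cover at least $3M/4$ lower units.
\end{proof}

\subsection{The replies are hard to predict}

A \emph{plan} consists of a set $I$ of lower units and, for each $i\in I$,
\begin{itemize}[nosep]
\item a test $\lambda_i$ containing $i$, and a list position in $[2^{4\ell d}]$;
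\item a nonzero vector $c_i\in\F^d$;
\item a \emph{class} in $[2^{20d^2}]$.
\end{itemize}
There are $2^{o(k)}$ plans. The \emph{designated state} $\xi_i$ is the combination,
with coefficients $c_i$, of the basis vectors of $L_i$ in their order of insertion. It
becomes defined in the batch that inserts the last basis vector it uses, if there is
such a batch. It lies outside the space $L_i$ at the start of that batch. For a leaf
$\sigma$, let $\zeta_i(\sigma)$ be the entry of
$\LL_{\lambda_i}(\sigma,\alpha_{\lambda_i})$ at the given position, or zero if there is
no such entry.

In the event of Lemma~\ref{lem:select} there is a \emph{faithful} plan, by which we
mean one with these properties: $|I|\ge3M/4$; each $\zeta_i(\tau)$ is a witness for
$\lambda_i$ whose state at $i$ is $\xi_i$; and units of the same class have witnesses
with the same output part.

Let $p$ be the law of $\tau$ under $\mu$. For any plan and any $\kappa$ we define a
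predictor. It treats the units of $I$ in the order in which their designated states
become defined, and by increasing index within a batch. It keeps a set $\mathcal S$ of
leaves, initially the support of $p$. At unit $i$ it predicts $\rho_i(\xi_i)$ by one of
two rules.
\begin{enumerate}[label=(\roman*)]
\item If it has already made a mistake at a unit $i'>i$ of the same class, it predicts
output slot $i$ of $\xi_{i'}$, for the largest such $i'$.
\item Otherwise it considers the leaves $\sigma\in\mathcal S$ for which
$\zeta_i(\sigma)$ has state $\xi_i$ at $i$. It predicts the value of slot $t_i$ of
block $i$ in $\zeta_i(\sigma)$ that has the greatest $p$-mass among these leaves.
\end{enumerate}
Ties and empty cases are settled by a fixed rule. After a mistake, $\mathcal S$ is
restricted to the leaves $\sigma$ for which $\zeta_i(\sigma)$ has state $\xi_i$ and has
the true reply in slot $t_i$. After a correct prediction, $\mathcal S$ is unchanged.

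\begin{lemma}\label{lem:mistakes}
With probability $1-o(1)$, the predictor makes at least $M/5$ mistakes for every
faithful plan.
\end{lemma}

\begin{proof}
Fix $\kappa$ and an arbitrary plan. Let $n$ be the number of units treated so far and
$m$ the number of mistakes. We claim that $2^{(s/2-1)n-sm}$, updated after each
reveal, is a supermartingale.

Consider a batch in which $h$ designated states become defined, and condition on
everything before its reveal. One half of each of these $h$ replies is already
known. The number $m(y)$ of mistakes in the batch is therefore a function of the
tuple $y\in(\F^s)^h$ of the other halves. At each unit, given the earlier entries of
$y$, at most one value avoids a mistake. By induction on $h$,
\[
 \sum_y2^{-s\,m(y)}\le(1+2^s\cdot2^{-s})^h=2^h.
\]
By \eqref{eq:dense}, each $y$ has probability at most $2^{-sh/2}$. This proves the
claim.

By Markov's inequality, the final values satisfy $(s/2-1)n-sm<k/8$ except with
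probability $2^{-k/8}$. A union bound shows that, with probability $1-o(1)$, this holds
for all $2^{o(k)}$ plans. A faithful plan has $n\ge3M/4$, and therefore
$m\ge M/5$.
\end{proof}

\subsection{Every mistake reveals a time}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By \eqref{eq:assumption} and Markov's inequality, $p(\tau)\ge2^{-4C}$ with probability
at least $3/4$. Let $G$ be the event that this holds and that some faithful plan leads
to at least $M/5$ mistakes. Lemmas~\ref{lem:select} and~\ref{lem:mistakes} give
$\Pr[G]\ge3/4-o(1)$. We show that $\Pr[G]=o(1)$.

Consider an input in $G$ and such a plan. By \eqref{eq:reply}, the true leaf $\tau$
always remains in $\mathcal S$. Predictions by rule~(i) are correct. Indeed,
$\zeta_i(\tau)$ and $\zeta_{i'}(\tau)$ have the same output part, and output slot $i$ of
$\zeta_i(\tau)$ is $\rho_i(\xi_i)$. It follows that, within each class, the mistakes
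occur in increasing order of the index. The order of all mistakes is thus determined
by the plan, the set of mistaken units, and the sequence of their classes. There are
$2^{o(k)}$ possibilities for these data.

Now consider a mistake at unit $i$, and let $\mathcal S$ be the set just before it. For
$1\le t\le N+1$ put
\[
 \mathcal S(t)=\{\sigma\in\mathcal S:\ \zeta_i(\sigma)\text{ and }\zeta_i(\tau)
 \text{ agree on }E_i(t)\},\qquad
 r(t)=\left\lfloor\log\frac{p(\mathcal S)}{p(\mathcal S(t))}\right\rfloor.
\]
The sets $\mathcal S(t)$ decrease with $t$, and the set after the mistake is
$\mathcal S(t_i+1)$. Rule~(ii) predicted a value of greatest mass within
$\mathcal S(t_i)$ and was wrong. Hence $p(\mathcal S(t_i+1))\le p(\mathcal S(t_i))/2$.
Writing $r_i=r(t_i)$, we conclude that
\begin{equation}\label{eq:decode}
 t_i=\max\{t:\ r(t)=r_i\}.
\end{equation}
The sum of the $r_i$ over all mistakes is at most $\log(1/p(\tau))\le4C$. So there are
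at most $2^{4C+M}$ possible sequences $(r_i)$ of a given length.

Fix $\alpha$. Given $\tau$, the plan, the ordered list of mistaken units, and the
sequence $(r_i)$, formula \eqref{eq:decode} recovers the successive sets $\mathcal S$
and the times of all mistaken units. At most $2^{4C}$ leaves have mass at least
$2^{-4C}$, so there are at most $2^{8C+o(k)}$ such descriptions. Each of them prescribes
at least $M/5$ times. The times are uniform, mutually independent, and independent
of $\alpha$. Therefore
\[
 \Pr[G]\le2^{8C+o(k)}\,N^{-M/5}=2^{(8g+o(1)-d/5)\,k}=o(1).
\]
This contradiction refutes \eqref{eq:assumption}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
By \eqref{eq:parameters}, $\log k=\Theta(\omega^6g^3)$. Hence $\omega$ and $\log s$ are
$\Theta(\log\log k)$, and $g=\Theta\bigl((\log k)^{1/3}/(\log\log k)^2\bigr)$. Combine
\eqref{eq:chain} with Propositions~\ref{prop:rectangle}, \ref{prop:upper},
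and~\ref{prop:lower}. The corollary follows because $\log B(f)=\Theta(\log k)$.
\end{proof}

\section{Discussion and open problem}
\label{sec:discussion}

For this family the lower bound is nearly exact. The parties can announce all their
times with $6M\log N=6dk$ bits. The coin bits of Section~\ref{sec:upper} can then be
taken from the public tape. Thus
\[
 gk<Z(f)\le\Rpub(f)=O(gk\log\log k).
\]
Up to the factor $\log\log k$, the cost of communication is the cost of naming the
hidden times, which the private-coin protocol almost never names.

The true size of the largest gap is open. For total Boolean functions whose input
length is polynomial in $B(f)$, the worst ratio $\Rpub(f)/B(f)$ is at least
$(\log B(f))^{1/3-o(1)}$ along our family, and at most $O(B(f))$ by \eqref{eq:auy}. Is
$\Rpub(f)\le B(f)^{1+o(1)}$ for all total Boolean functions? The protocol above has
length polynomial in $k$. The compression theorem of \cite{BBCR13} suggests that a
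negative answer would require much longer protocols.

\appendix

\section{The choice of the tests}
\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Put $\varepsilon=1/20$. A \emph{pair} means a middle unit together with an upper unit.
Given an assignment of subspaces to the units, call a pair or a test
\emph{intersecting} if the subspaces of its middle and upper units share a nonzero
vector.

Choose $\pi_1,\dots,\pi_s$ independently and uniformly. Fix an assignment of subspaces
of $\F^{3d}$, each of dimension at most $d$. The expected fraction of intersecting tests
equals the fraction of intersecting pairs. Expose the $k$ values $\pi_j(i)$ one at a
time. A transposition changes two tests, so the martingale differences of the number
of intersecting tests are at most $2$. By Azuma's inequality, the fraction of
intersecting tests exceeds its mean by more than $\varepsilon$ with probability at most
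$\exp(-\varepsilon^2sM/8)$. There are at most $2^{6d^2M}$ assignments, and $d^2=o(s)$.
We can therefore fix permutations for which this excess is at most $\varepsilon$ for
every assignment in $\F^{3d}$.

Now let arbitrary subspaces $P_v$ be given. For a subspace $W$ write
$\bar P_v=(P_v+W)/W$. Start with $W=0$. If more than an $\varepsilon$ fraction of the
pairs are intersecting for $(\bar P_v)$, then some upper unit $w$ forms an intersecting
pair with more than an $\varepsilon$ fraction of the middle units. Replace $W$ by
$W+P_w$. This lowers the average of $\dim\bar P_v$ over the middle units by at least
$\varepsilon$. The process stops after at most $d/\varepsilon$ steps, with
$\dim W\le20d^2$.

A uniformly random linear map from the quotient space to $\F^{3d}$ is injective on a
given sum $\bar P_v+\bar P_w$ except with probability at most $2^{-d}$. Choose a map for
which the fraction of exceptional pairs and the fraction of exceptional tests add up to
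at most $2^{1-d}$. For all other pairs and tests, the map does not change whether they
are intersecting. By the choice of the permutations, the fraction of tests that are
intersecting for $(\bar P_v)$ is at most $2\varepsilon+2^{1-d}\le1/8$. Every other test
satisfies $P_v\cap P_w\subseteq W$.
\end{proof}

\section{Sets that separate random flats}
\label{app:flats}

\subsection{Averages over a random flat}

\begin{lemma}\label{lem:flat}
Let $\ell\ge1$ be an integer, let $\delta=2^{-\ell}$, and let $s\ge180\ell^2$ be a
multiple of $4$. For each $c\in\F^s$, let $\varphi_c$ be a real function on a space $E$
with $|\varphi_c|\le\delta^{-2}$ and with all Fourier coefficients at most $\delta$ in
absolute value. If $u_1,\dots,u_s$ are independent and uniform in $E$, then
\[
 \Pr\left[\ \Bigl|\E_c\,\varphi_c\Bigl(\sum_jc_ju_j\Bigr)\Bigr|>\delta^{1/4}\right]
 \le2\delta^{s/8}.
\]
\end{lemma}

\begin{proof}
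We estimate the moment of even order $n=s/2$. It equals
$\E\prod_{i=1}^n\varphi_{c^i}(p_i)$, where $c^1,\dots,c^n$ are independent and uniform
and $p_i=\sum_jc^i_ju_j$. Let $R\subseteq\F^n$ be the space of linear relations among
the $c^i$, and put $r=\dim R$.

If $r\ge3\ell+1$, then $3\ell+1$ of the $c^i$ lie in the span of their predecessors.
This has probability at most $2^n\,2^{-(s-n)(3\ell+1)}=\delta^{3n}$. Such tuples
contribute at most $\delta^{3n}\delta^{-2n}=\delta^n$ to the moment.

Fix a tuple with $r\le3\ell$. The point $(p_i)\in E^n$ is uniform subject to the
relations in $R$. Let $\gamma_i$ be the $i$th coordinate functional on $R$. Choose
disjoint sets $A_1,A_2,\ldots\subseteq[n]$ successively, so that each indexes a basis
for the span of the $\gamma_i$ not used before. Their sizes are nonincreasing and at
most $r$. Hence $|A_j|=|A_{j+1}|$ for some $j\le r+1$. Put
\[
 J=[n]\setminus(A_1\cup\dots\cup A_{j-1}),\qquad T=\spn\{\gamma_i:i\in J\}.
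\]
Both $A_j$ and $A_{j+1}$ index bases of $T$, and
$b:=|A_1\cup\dots\cup A_{j+1}|\le r(r+2)\le15\ell^2$.

Condition on the $p_i$ with $i\notin J$. Then $(p_i)_{i\in J}$ is uniform on a flat.
The annihilator of its direction space consists of the tuples
$(\theta(\gamma_i))_{i\in J}$, where $\theta$ is a linear map from $T$ to the dual of
$E$. So the conditional expectation of $\prod_{i\in J}\varphi_{c^i}(p_i)$ has absolute
value at most
\[
 \sum_\theta\ \prod_{i\in J}\bigl|\widehat\varphi_{c^i}(\theta(\gamma_i))\bigr|
 \le\delta^{n-b}\prod_{i\in A_j\cup A_{j+1}}\|\varphi_{c^i}\|_2.
\]
Here we bounded $n-b$ factors by $\delta$, and applied Cauchy--Schwarz and Parseval to
the two bases. Including the factors outside $J$, the tuple contributes at most
$\delta^{n-3b}\le\delta^{n/2}$.

The moment is thus at most $2\delta^{n/2}$, and Markov's inequality gives the claim.
\end{proof}

\subsection{One list for most times}

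\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $w$ be the upper unit of $\lambda$. In this proof write $\alpha,U,V$ for
$\alpha_\lambda,U_\lambda,V_\lambda$, and put $E_t=E_w(t)$ and $H_t=\alpha+E_t$. Thus
$H_1\subset\dots\subset H_{N+1}=E_\lambda$, and $H_{t+1}$ consists of $4^s$ cosets of
$E_t$.

\emph{The list.} We define sets $\Lambda_t$, depending only on $\chi$ and $H_t$, by
downward induction. Let $\Lambda_{N+1}=\varnothing$. Given $\Lambda_t$, let $\varphi_t$
be $\chi$ minus its orthogonal projection in $L^2(H_t)$ onto the span of the functions
$(-1)^\zeta$ with $\zeta\in\Lambda_t$. To obtain $\Lambda_t$ from $\Lambda_{t+1}$, take
all functionals on $E_t$ at which $\varphi_{t+1}|_{H_t}$ has a Fourier coefficient
larger than $\delta$ in absolute value, extend them by zeros, and add them. Let
$n_t(\alpha)$ be their number. Then
\[
 \|\varphi_t\|^2_{L^2(H_t)}\le\|\varphi_{t+1}\|^2_{L^2(H_t)}-\delta^2n_t(\alpha).
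\]
Averaging over $\alpha$ and telescoping gives
\begin{equation}\label{eq:energy}
 \sum_{t=1}^N\E_\alpha\,n_t(\alpha)\le\delta^{-2}.
\end{equation}
Set $\Lambda=\Lambda_1$. Part~(a) follows by Markov's inequality.

\emph{Calm times.} Call $t\in[N]$ \emph{calm} for $\alpha$ if $n_t(\alpha')=0$ for all
$\alpha'\in H_{t+1}$, and every element of $\spn\Lambda$ that vanishes on $E_t$ also
vanishes on $E_{t+1}$. For uniform $\alpha$ and $t$, the first condition fails with
probability at most $4^s\delta^{-2}/N$, by \eqref{eq:energy}. The second fails for at
most $|\Lambda|$ values of $t$.

Fix $\alpha$ with $|\Lambda|\le\delta^{-3}$ and a calm time $t=t_w$. Fix also the data of
the other two units. The remaining random vectors $u_{w,j}$ are independent and uniform
in $E_t$, and $U,V\subseteq E_{t+1}$. Let $\Gamma$ be the set of restrictions of
$\Lambda_{t+1}$ to $E_{t+1}$. On $E_{t+1}$ define
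\[
 h(p)=\chi(\alpha+p),\qquad
 \varphi(p)=h(p)-\sum_{\zeta\in\Gamma}\widehat h(\zeta)(-1)^{\zeta(p)}.
\]
Then $|\varphi|\le1+|\Gamma|^{1/2}\le\delta^{-2}$. By calmness, the Fourier coefficients
of $\varphi$ on each coset of $E_t$ are at most $\delta$ in absolute value. In
particular $|\widehat h(\zeta)|\le\delta$ for $\zeta\notin\Gamma$.

\emph{Two exceptional events.} Let $U'$ be spanned by Alice's generators for the lower
and middle units. The average of $\varphi$ over $U$ is
$\E_c\,\varphi_c(\sum_{j\le s}c_ju_{w,j})$, where
\[
 \varphi_c(p)=\E_{x\in U'}\ \varphi\Bigl(x+\sum_{j\le s}c_je_{w,t,j}+p\Bigr),
 \qquad p\in E_t.
\]
These functions satisfy the hypotheses of Lemma~\ref{lem:flat}, and the same argument
applies to $e_0+V$. So, except with probability $4\delta^{s/8}$, the averages of $\varphi$
over $U$ and over $e_0+V$ are both at most $\delta^{1/4}$ in absolute value.

Let $K_A$ be spanned by the elements of $\Gamma$ that vanish on $U$, and let $K_B$ be
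spanned by those that vanish on $V$. By calmness, any $d$ independent elements of
$\Gamma$ remain independent on $E_t$. They all vanish on Alice's $s$ generators for $w$
with probability $2^{-ds}$, and likewise for Bob. So, except with probability
$2\delta^{-3d}2^{-ds}$, both $K_A$ and $K_B$ have dimension less than $d$.

\emph{The witness.} Suppose that neither exceptional event occurs, and that $h=1$ on $U$
and $h=0$ on $e_0+V$. The average of $h$ over $U$ differs by at most $\delta^{1/4}$ from
$\sum_{\zeta\in\Gamma\cap K_A}\widehat h(\zeta)$. Its average over the annihilator
$K_A^\perp\subseteq E_{t+1}$ equals $\sum_{\zeta\in K_A}\widehat h(\zeta)$. The same
comparison holds for Bob, with signs $(-1)^{\zeta(e_0)}$. With
$\eta=\delta^{1/4}+2^d\delta$ we obtain
\[
 \E_{K_A^\perp}h\ge1-\eta,\qquad \E_{e_0+K_B^\perp}h\le\eta.
\]
If these two flats met, their intersection would have relative size at least $2^{-d}$ in
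each. The average of $h$ on it would be at least $1-2^d\eta$ and at most $2^d\eta$. This
is impossible, since $2^d\eta=o(1)$.

Hence $e_0\notin K_A^\perp+K_B^\perp$, so some $\zeta\in K_A\cap K_B$ has
$\zeta(e_0)=1$. It vanishes on $U+V$ and is a sum of fewer than $d$ elements of $\Gamma$.
The corresponding sum of elements of $\Lambda$ is a witness.

The event in part~(b) therefore has probability at most
\[
 \frac{4^s\delta^{-2}+\delta^{-3}}{N}+4\delta^{s/8}+2\delta^{-3d}2^{-ds}\le2^{-ds/2}
\]
for large $g$, by \eqref{eq:parameters}.
\end{proof}

\begin{thebibliography}{KMSY16}

\bibitem[AUY83]{AUY83}
A.~V. Aho, J.~D. Ullman, and M.~Yannakakis.
On notions of information transfer in VLSI circuits. In \emph{STOC}, 1983.

\bibitem[BBCR13]{BBCR13}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao.
How to compress interactive communication. \emph{SIAM J. Comput.} 42, 2013.

\bibitem[BG14]{BG14}
M.~Braverman and A.~Garg.
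Public vs private coin in bounded-round information. In \emph{ICALP}, 2014.

\bibitem[BK18]{BK18}
M.~Braverman and G.~Kol.
Interactive compression to external information. In \emph{STOC}, 2018.

\bibitem[BM21]{BM21}
M.~Braverman and D.~Minzer.
New separations results for external information. In \emph{STOC}, 2021.
arXiv:2103.04049.

\bibitem[Bra13]{Bra13}
M.~Braverman. A hard-to-compress interactive task? In \emph{Allerton}, 2013.

\bibitem[Bra15]{Bra15}
M.~Braverman. Interactive information complexity. \emph{SIAM J. Comput.} 44, 2015.

\bibitem[DW07]{DW07}
M.~Dietzfelbinger and H.~Wunderlich.
A characterization of average case communication complexity.
\emph{Inform. Process. Lett.} 101, 2007.

\bibitem[Gav26]{Gav26}
D.~Gavinsky. On the quantum communication complexity of total functions.
arXiv:2608.18784, 2026.

\bibitem[GKR16]{GKR16}
A.~Ganor, G.~Kol, and R.~Raz.
Exponential separation of communication and external information.
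In \emph{STOC}, 2016.

\bibitem[GPW17]{GPW17}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[Gre05]{Gre05}
B.~Green. A Szemer\'edi-type regularity lemma in abelian groups, with applications.
\emph{Geom. Funct. Anal.} 15, 2005.

\bibitem[HJMR10]{HJMR10}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan.
The communication complexity of correlation.
\emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem[KMS18]{KMS18}
S.~Khot, D.~Minzer, and M.~Safra.
Pseudorandom sets in Grassmann graph have near-perfect expansion.
In \emph{FOCS}, 2018.

\bibitem[KMSY16]{KMSY16}
G.~Kol, S.~Moran, A.~Shpilka, and A.~Yehudayoff.
Direct sum fails for zero-error average communication. \emph{Algorithmica} 76, 2016.

\bibitem[Lit88]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

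\bibitem[Wun26]{Wun26}
H.~Wunderlich. A note on exact external information complexity.
arXiv:2611.11488, 2026.

\end{thebibliography}
\end{document}
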